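# The price of nonignorable monotone missing data in estimation of a large normal covariance matrix

Claude

*Autonomous unpublished manuscript*

*We study estimation of the mean and covariance matrix of a $p$-variate normal distribution under squared Frobenius loss, from $N$ observations with monotone missing values. The missing pattern may depend on all the data in an unknown way. We assume that the eigenvalues are bounded above and below, the mean has norm $O(\sqrt p)$, a fixed fraction of the observations is complete, and $\log p=o(N)$. For every parameter set and every small $\varepsilon>0$, the minimax risk against all such mechanisms is at most $1+\varepsilon$ times the minimax risk for data missing completely at random with $\lceil\varepsilon N\rceil$ fewer complete observations, plus a constant free of $p$ and $N$. When $p$ is proportional to $N$, a general family of missing patterns admits such a comparison, with remainder $o(p)$, if and only if its Vapnik–Chervonenkis dimension is $o(p)$. The general estimator is not claimed to be computationally efficient.*

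**Key Words** Monotone missing data; Missing not at random; High-dimensional estimation; Minimax risk.

**Mathematics Subject Classification** 62H12; 62D10; 62C20.

## 1 Introduction

Large covariance matrices must often be estimated from incomplete observations. For monotone missing data, the classical likelihood theory is due to Anderson (1957) and Anderson and Olkin (1985). Hyodo, Shutoh, Seo and Pavlenko (2013) adapted the shrinkage method of Ledoit and Wolf (2004) to 2-step monotone data, and showed that the incomplete observations can reduce the leading term of the quadratic risk. Rates of convergence for other patterns were obtained by Lounici (2014) and Cai and Zhang (2016). These high-dimensional results assume that the data are missing completely at random (MCAR). Yet monotone patterns usually arise from dropout, which may depend on the very values that are lost. The ignorability conditions of Rubin (1976) then fail.

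Several recent papers allow data missing not at random. For mean estimation under contamination, Ma et al. (2024) split the minimax error into an MCAR term and a contamination term, up to constant and logarithmic factors. Verchand et al. (2026) and Diakonikolas et al. (2026) studied normal models in which part of the sample is MCAR and the rest is censored arbitrarily. For complete data with a small fraction of outliers, bounds over general parameter sets were given by Chen et al. (2016) and, for covariance matrices, by Ozminkowski et al. (2026). It is also known that selecting a fixed fraction of a sample moves its moments by a dimension-free amount; see Russo and Zou (2016) and Steinhardt et al. (2018). The minimax results above determine risks up to multiplicative factors. In the setting of Hyodo et al. (2013), the whole benefit of the incomplete observations is such a factor, so these results do not tell us whether it survives.

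We show that it does, with no model for the mechanism and no MCAR part of the sample. Under the assumptions listed in the abstract, Theorem 3.2 gives

$$
R_{\text{any mechanism}}\le(1+\varepsilon)\,R_{\text{MCAR, }\lceil\varepsilon N\rceil\text{ fewer complete observations}}+O_\varepsilon(1)
$$

for the minimax risks over an arbitrary parameter set, and likewise for Bayes risks under an arbitrary prior. The set may describe sparse, banded or factor structure, or a prescribed spectrum, and its MCAR risk need not be known. Under the normalized loss of Ledoit and Wolf (2004), the remainder is $O_\varepsilon(1/p)$. Optimal estimators for arbitrary parameter sets need not be stable functions of the data, so a bound on the bias of sample moments does not give this result. We compare instead the information in the two experiments.

Section 2 describes the model and gives two auxiliary information inequalities. Section 3 constructs the estimator, states the main theorem, and treats non-monotone patterns. Section 4 gives an exact minimax constant and an application to linear shrinkage. Section 5 concludes, and the proofs are in the Appendix.

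## 2 Auxiliary information inequalities under an arbitrary missing-data mechanism

Let $\mathbf x_1,\dots,\mathbf x_N$ be independent $N_p(\mu,\Sigma)$ vectors. We regard $\theta=(\mu,\Sigma)$ as a point of the Euclidean space $\mathcal H$ of pairs of a vector and a symmetric matrix, with $\|\theta\|^2=\mu'\mu+\operatorname{tr}\Sigma^2$. Fix $L\ge2$ and put

$$
\Omega=\{\theta:\ \mu'\mu\le Lp,\ \ L^{-1}I\le\Sigma\le LI\}.
$$

Throughout, $C$ and $c$ denote positive constants depending only on $L$. The set $\Omega$ is convex and compact, with squared diameter at most $Cp$. In defining optimal risks we may therefore take estimators with values in $\Omega$.

The loss is $\|\hat\theta-\theta\|^2$. When $\mu$ is known, this is $p$ times the normalized Frobenius loss. When $\mu$ is unknown, including it adds at most $Lp/N_p$ to the MCAR risk for $\Sigma$ alone, where $N_p$ is the number of complete observations.

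A *design* is a list $\mathcal O=(O_1,\dots,O_n)$ of subsets of $\{1,\dots,p\}$, possibly empty. Let $P_\theta^{\mathcal O}$ be the law of $n$ independent rows, the $i$-th recorded on $O_i$. This is the law of MCAR data given their pattern. Write $r(\nu,\mathcal O)$ for the Bayes risk under a prior $\nu$ on $\Omega$, and $R(\Theta,\mathcal O)$ for the minimax risk over $\Theta\subset\Omega$.

A *monotone profile* is a list $\mathbf N=(N_1,\dots,N_p)$ with $N\ge N_1\ge\dots\ge N_p$. We identify it with the design in which variable $j$ is recorded in rows $1,\dots,N_j$. The profile $\mathbf N-h=(N_1-h,\dots,N_p-h)$ has $h$ fewer complete observations.

In the actual sample, unit $i$ is observed on its first $D_i$ variables. A *mechanism with profile* $\mathbf N$ is any conditional law of $(D_1,\dots,D_N)$, given $\mathbf x_1,\dots,\mathbf x_N$, under which

$$
\#\{i:D_i\ge j\}\ge N_j,\qquad j=1,\dots,p .
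$$

It may depend on $\theta$, on unobserved values and on other units. Define

$$
R^*(\Theta,\mathbf N)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\text{mechanisms}}\mathrm E\|\hat\theta-\theta\|^2 .
$$

A fixed pattern is a mechanism, so $R^*(\Theta,\mathbf N)\ge R(\Theta,\mathbf N)$.

Let $K(Q,P)$ denote Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ mutual information. Suppose that a data-dependent rule chooses one of $M$ random vectors, each having law $P$. By the union bound, the law $Q$ of the chosen vector satisfies

$$
Q\le MP,\qquad K(Q,P)\le\log M. \tag{2.1}
$$

For monotone data, after rounding the dropout times, this gives a divergence of order $N$. The two laws can then be nearly singular. However, the divergence *per row* is bounded, and the next lemma shows that such a perturbation changes the information in a row by only a small fraction plus a constant.

**Lemma 2.1.** *Let $\theta$ have any prior on $\Omega$. Given $\theta$, let $x$ be one normal observation recorded on a fixed set of variables, with law $P_\theta$, and let $y$ have law $Q_\theta$. Suppose that $\kappa=\mathrm E K(Q_\theta,P_\theta)<\infty$. Then, for $0<\eta<1$,*

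$$
(1-\eta)I(\theta;x)\le I(\theta;y)+\frac{C\kappa}{\eta},\qquad
(1-\eta)I(\theta;y)\le I(\theta;x)+\frac{C\kappa}{\eta}.
$$

**Proof:** See Appendix (A.2).

The lemma is related to the Wasserstein continuity of entropy proved by Polyanskiy and Wu (2016). Here the error is controlled by the information itself, with no factor depending on the dimension.

For a list of rows $X$, let $X[a]$ be obtained by retaining each row independently with probability $a$ and replacing it by a blank otherwise.

**Lemma 2.2.** *Let $\theta$ have any prior on $\Omega$. Given $\theta$, let $X\sim P_\theta^{\mathcal O}$, $Y\sim Q_\theta$ and $W$ be independent. The rows of $Y$ may be dependent. Suppose that $I(\theta;W)$ and $t=\mathrm E K(Q_\theta,P_\theta^{\mathcal O})$ are finite. Then, for $0<\eta<1$,*

$$
I\big(\theta;X[(1-\eta)^2],W\big)-\frac{Ct}{\eta}\ \le\ I\big(\theta;Y[1-\eta],W\big)\ \le\ I(\theta;X,W)+\frac{Ct}{\eta}.
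$$

**Proof:** See Appendix (A.3).

## 3 The estimator for high-dimensional data with nonignorable missing values

### 3.1 The suggested estimator

Let $\mathcal O$ be a design with $n$ rows, and let $\mathcal O^+$ be obtained by appending $2m$ complete rows. Assume that

$$
0<\varepsilon\le1,\qquad 2\le m\le n,\qquad m\ge\varepsilon n. \tag{3.1}
$$

For a sufficiently small $c_0>0$ depending only on $L$, put

$$
\gamma=c_0\varepsilon,\qquad \beta=\gamma m,\qquad s=\gamma^2m,\qquad \eta=\gamma^3\varepsilon .
$$

Given a prior $\nu$ and data of shape $\mathcal O^+$, we proceed in four steps.

1. Let $T=(\bar{\mathbf x},S)$ be the sample mean and unbiased sample covariance matrix of the last $m$ rows. Let $Y$ be the other $n+m$ rows, and put $F=Y[1-\eta]$.
2. Let $\nu_F$ be the posterior given $F$, computed as if the data were MCAR.
3. Let $g(u,w)\in\Omega$ be the mean of the probability measure proportional to $\exp(\langle w,\vartheta\rangle-u\|\vartheta\|^2/2)\,\nu_F(d\vartheta)$. Let $\lambda_F$ be the law of $g(u,u\vartheta+\sqrt u\,G)$, where $u$ is uniform on $[0,s]$, $\vartheta\sim\nu_F$, and $G$ is standard normal in $\mathcal H$, independently.
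4. Define

$$
\hat\theta_\nu=\frac{\int a\,e^{-\beta\|a-T\|^2}\lambda_F(da)}{\int e^{-\beta\|a-T\|^2}\lambda_F(da)} .
$$

Step 3 replaces the posterior mean by a distribution of candidates. It is the stochastic localization of Eldan (2020), in the form given by El Alaoui and Montanari (2022). Step 4 is exponential weighting, as in Catoni (2004). No step uses the mechanism.

**Theorem 3.1.** *Assume (3.1), and put $\Delta(t)=C\varepsilon^{-7}(t/n+pe^{-m})$.*

(i) *Let $\theta\sim\nu$, where $\nu$ is any prior on $\Omega$, and let the data have any law $Q_\theta$. With $t=\mathrm EK(Q_\theta,P_\theta^{\mathcal O^+})$,*

$$
\mathrm E\|\hat\theta_\nu-\theta\|^2\le(1+\varepsilon)\,r(\nu,\mathcal O)+\Delta(t).
$$

(ii) *For every $\Theta\subset\Omega$ there is one estimator $\hat\theta$ such that, for all $\theta\in\Theta$ and all laws $Q$,*

$$
\mathrm E_Q\|\hat\theta-\theta\|^2\le(1+\varepsilon)\,R(\Theta,\mathcal O)+\Delta\big(K(Q,P_\theta^{\mathcal O^+})\big).
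$$

**Proof:** See Appendix (A.4).

### 3.2 The risk under monotone missing data

Monotone patterns are nested. By discarding a small fraction of each column, we can reduce them to a bounded number of patterns, even if there are $p$ different dropout times. This leads to the main result.

**Theorem 3.2.** *Let $0<\varepsilon\le1$ and suppose that $h=\lceil\varepsilon N\rceil\le N_p$. For every $\Theta\subset\Omega$,*

$$
R(\Theta,\mathbf N)\ \le\ R^*(\Theta,\mathbf N)\ \le\ (1+\varepsilon)\,R(\Theta,\mathbf N-h)+C\varepsilon^{-8}\big(1+pe^{-\varepsilon N/4}\big).
$$

*For every prior $\nu$ on $\Omega$, there is also one estimator whose $\nu$-average risk, under every mechanism with profile $\mathbf N$, satisfies the same upper bound with $r(\nu,\mathbf N-h)$ in place of $R(\Theta,\mathbf N-h)$.*

**Proof:** See Appendix (A.5).

Letting first $N\to\infty$ and then $\varepsilon\to0$, we obtain the following form of ignorability.

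**Corollary 3.1.** *Let $L$ be fixed, $\liminf N_p/N>0$ and $\log p=o(N)$. Suppose that a sequence of parameter sets satisfies*

$$
R(\Theta,\mathbf N)\to\infty,\qquad
\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{R(\Theta,\mathbf N-\lceil\varepsilon N\rceil)}{R(\Theta,\mathbf N)}=1 .
$$

*Then $R^*(\Theta,\mathbf N)/R(\Theta,\mathbf N)\to1$.*

Both displayed conditions concern only the MCAR problem.

### 3.3 The risk under general missing patterns

Let $\mathcal P$ be a family of subsets of $\{1,\dots,p\}$. Its Vapnik–Chervonenkis dimension $V$ is the largest size of a set of variables on which $\mathcal P$ induces all possible patterns. The monotone family has $V=1$.

Consider $n+2m$ units. A mechanism selects $2m$ of them to be completely observed, and assigns patterns in $\mathcal P$ to the other $n$. It may depend on all the data. We require only that the list of these $n$ patterns has a given law $w$ on $\mathcal P^n$, whatever $\theta$ is. Let $R_m^*(\Theta,w)$ be the minimax risk against all such mechanisms. Let $R(\Theta,w)$ be the minimax risk for $n$ units whose patterns have law $w$ and are independent of the data.

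**Theorem 3.3.** (i) *Under (3.1), for all $\Theta\subset\Omega$ and all $w$,*

$$
R_m^*(\Theta,w)\le(1+\varepsilon)R(\Theta,w)+C\varepsilon^{-7}\big(1+\log|\mathcal P|+pe^{-m}\big).
$$

(ii) *There are absolute positive constants $\varepsilon_0,c_1,V_0$ with the following property. If $m\le\varepsilon_0n$ and $\min(V,n)\ge V_0$, then for some $\Theta\subset\Omega$ and some $w$,*

$$
R_m^*(\Theta,w)\ge2R(\Theta,w)+c_1\min(V,n)^2/n .
$$

(iii) *Let $p/n$ tend to a positive finite limit. Then*

$$
\limsup_{n\to\infty}\ \frac1p\sup_{\Theta,w}\big\{R^*_{\lceil\varepsilon n\rceil}(\Theta,w)-(1+\varepsilon)R(\Theta,w)\big\}\le0\quad\text{for every }\varepsilon\in(0,1]
$$

*if and only if $V=o(p)$.*

**Proof:** See Appendix (A.6).

## 4 Examples

Our first example is the unstructured class $\Theta_L=\{(0,\Sigma):L^{-1}I\le\Sigma\le LI\}$. Here the mechanism ceases to matter once $p$ is of larger order than $\sqrt N$.

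**Proposition 4.1.** *Let $p\to\infty$, $p/N\to0$, and $\pi N\le N_p\le(1-\pi)N$ for a fixed $\pi>0$. Then*

$$
R(\Theta_L,\mathbf N)\sim L^2\sum_{j=1}^p\frac{2j}{N_j},\qquad
\frac{R^*(\Theta_L,\mathbf N)}{R(\Theta_L,\mathbf N)}\to
\begin{cases}1&\text{if }p^2/N\to\infty,\\ \infty&\text{if }p^2/N\to0.\end{cases}
$$

**Proof:** See Appendix (A.7).

The second case shows that the additive constant in Theorem 3.2 cannot be removed. In the first case, consider 2-step data whose first $p_1$ variables are always observed. The minimax risk against all mechanisms is asymptotically $L^2\{p_1^2/N+(p^2-p_1^2)/N_p\}$, whereas the complete observations alone give $L^2p^2/N_p$ even under MCAR.

Our second example shows that some familiar estimators need no modification when the number of steps is bounded. Suppose that the dropout times take $k$ values $p_1<\dots<p_k=p$, each for a prescribed number of units. Let $S_l$ be the sample covariance matrix of the first $p_l$ variables over all units on which they are observed.

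**Proposition 4.2.** *Let $\theta\in\Omega$ and $N_p\ge2$, and suppose that $k$, $p/N$ and $N/N_p$ are at most $A$. Under any such mechanism, the sample can be coupled with an MCAR sample having the same profile and sample covariance matrices $S_l^\circ$, so that*

$$
\sum_{l=1}^k\mathrm E\operatorname{tr}(S_l-S_l^\circ)^2\le C(L,A).
$$

**Proof:** See Appendix (A.8).

Thus the root risk of any uniformly Lipschitz function of $(S_1,\dots,S_k)$ changes by $O(1)$. This covers tapering and soft thresholding.

Now let $p/N$ have a positive limit, and consider the estimators $\hat\Sigma_2^*$ and $\hat\Sigma_f^*$ of Hyodo et al. (2013). Their weights are rational functions of normalized traces, which change by $O_P(p^{-1/2})$ under the coupling. The denominators are bounded away from zero in probability. Hence both normalized losses change by $O_P(p^{-1/2})$, and their asymptotic difference, in probability, is the same under every mechanism.

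## 5 Conclusion

For well-conditioned normal models under Frobenius loss, with a fixed fraction of complete observations and $\log p=o(N)$, an arbitrary monotone mechanism costs at most a small fraction of the sample, a factor close to one, and a dimension-free constant. Sharp MCAR risk calculations therefore carry over to nonignorable dropout under the conditions of Corollary 3.1.

The result concerns the total error. A single entry of $\Sigma$ can remain impossible to estimate consistently, as Appendix (A.7) shows. We have not optimized the power of $\varepsilon$, and we do not know whether the general transfer can preserve computational efficiency.

## Appendix

### A.1 Preliminary results

We use the chain rule, convexity and data processing for $K$, together with three standard facts.

- **(F1)** $\int\phi\,d\rho\le K(\rho,\lambda)+\log\int e^\phi d\lambda$, with equality when $d\rho\propto e^\phi d\lambda$.
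- **(F2)** For every law $\rho$, $\ \mathrm EK(\mathcal L(z|\theta),\rho)=I(\theta;z)+K(\mathcal L(z),\rho)$, where $\mathcal L$ denotes a law.
- **(F3)** If $P=N(\mu,\Sigma)$ with $\Sigma\le LI$, there is a coupling of $x\sim P$ and $y\sim Q$ with $\mathrm E|x-y|^2\le2LK(Q,P)$ (Talagrand, 1996). It can be chosen measurably in a parameter (Villani, 2009, Corollary 5.22).

**Lemma A.1.** *Let $\theta,\tilde\theta\in\Omega$, let $f_\theta,f_{\tilde\theta}$ be their densities on a fixed set of variables, and put $\ell=\log(f_\theta/f_{\tilde\theta})$. Then*

(i) $K(f_\theta,f_{\tilde\theta})\le C\|\theta-\tilde\theta\|^2$;

(ii) $\int(f_\theta f_{\tilde\theta})^{1/2}\exp(c|\nabla\ell|^2)\le1$;

(iii) *if $T=(\bar{\mathbf x},S)$ comes from $m\ge2$ independent complete observations with parameter $\theta$, and $a=(v,B)\in\mathcal H$ has $\|B\|_{op}\le cm$, then $\log\mathrm E e^{\langle a,T-\theta\rangle}\le C\|a\|^2/m$.*

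**Proof.** In (i) and (ii), restrict the parameters to the recorded variables, and let $d\le\|\theta-\tilde\theta\|$ be the distance between the restrictions. The eigenvalues $\lambda_j$ of $\tilde\Sigma^{-1}\Sigma$ lie in $[L^{-2},L^2]$, and $\sum_j(\lambda_j-1)^2$ is comparable to $\operatorname{tr}(\Sigma-\tilde\Sigma)^2$. With $e=\mu-\tilde\mu$, the divergence is $\frac12e'\tilde\Sigma^{-1}e+\frac12\sum_j(\lambda_j-1-\log\lambda_j)$. This gives (i).

For (ii), write $(f_\theta f_{\tilde\theta})^{1/2}=\exp(-b)f_*$, where

$$
b=\frac14e'(\Sigma+\tilde\Sigma)^{-1}e+\frac12\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\ge cd^2 .
$$

Here $f_*$ is a normal density with precision $(\Sigma^{-1}+\tilde\Sigma^{-1})/2$, whose mean $\mu_*$ is within $C|e|$ of both $\mu$ and $\tilde\mu$. We have $\nabla\ell(z)=D(z-\mu_*)+\nabla\ell(\mu_*)$ with $D=\tilde\Sigma^{-1}-\Sigma^{-1}$. Moreover $\|D\|_{op}\le L$ and $\operatorname{tr}D^2+|\nabla\ell(\mu_*)|^2\le Cd^2$. The chi-square moment generating function gives $\log\int f_*\exp(a|\nabla\ell|^2)\le Cad^2$ for all sufficiently small $a>0$, uniformly over $\Omega$. For small $a$ this is at most $b$.

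For (iii), $\bar{\mathbf x}$ and $S$ are independent. If $\xi_j$ are the eigenvalues of $B\Sigma$, the logarithm equals

$$
\frac{v'\Sigma v}{2m}-\sum_j\Big\{\frac{m-1}{2}\log\Big(1-\frac{2\xi_j}{m-1}\Big)+\xi_j\Big\}\le\frac{C\|a\|^2}{m}.\qquad\square
$$

**Lemma A.2.** *Let $(\theta_\alpha,Q_\alpha,b_\alpha)$ be any family with $\theta_\alpha\in\Omega$, $b_\alpha\in\mathbb R$, and laws $Q_\alpha$ dominated by one $\sigma$-finite measure. Suppose that, for all finitely supported probability weights $w_\alpha$, some possibly randomized estimator satisfies*

$$
\sum_\alpha w_\alpha\big(\mathrm E_{Q_\alpha}\|\hat\theta-\theta_\alpha\|^2-b_\alpha\big)\le0 .
$$

*Then one estimator satisfies $\mathrm E_{Q_\alpha}\|\hat\theta-\theta_\alpha\|^2\le b_\alpha$ for all $\alpha$.*

**Proof.** Jensen's inequality removes randomization. The $\Omega$-valued estimators form a convex weak-\* compact subset of $L^\infty$, on which each risk is convex and lower semicontinuous. The convex-concave minimax theorem (Fan, 1953) gives the conclusion for every finite subfamily. Compactness gives it for the whole family. $\square$

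### A.2 Proof of Lemma 2.1

Let $f_\theta,q_\theta$ be the densities of $P_\theta,Q_\theta$, and let $f,q$ be their mixtures under the prior $\nu$. Put $I_x=I(\theta;x)$ and $I_y=I(\theta;y)$. By (F3), couple $x$ and $y$ given $\theta$ so that $\mathrm E|x-y|^2\le2L\kappa$. In particular, $y$ has a finite second moment. Since $\Omega$ is compact, $I_x$ and $I_y$ are finite.

Draw $\tilde\theta$ from the posterior of $\theta$ given $y$, independently of $(\theta,x)$ given $y$. Put $\ell=\log(f_\theta/f_{\tilde\theta})$. The joint law of $(\theta,\tilde\theta,y)$ is

$$
\frac{q_\theta(y)q_{\tilde\theta}(y)}{q(y)}\,\nu(d\theta)\,\nu(d\tilde\theta)\,dy .
$$

It is symmetric in $\theta$ and $\tilde\theta$, so $\mathrm E\ell(y)=0$. By Lemma A.1(ii),

$$
\mathrm E\left[\frac{\{f_\theta(y)f_{\tilde\theta}(y)\}^{1/2}\,q(y)}{q_\theta(y)q_{\tilde\theta}(y)}\exp\big(c|\nabla\ell(y)|^2\big)\right]\le1 .
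$$

By symmetry, the expected logarithm of the fraction is $-\kappa-I_y$. Jensen's inequality therefore gives

$$
c\,\mathrm E|\nabla\ell(y)|^2\le I_y+\kappa. \tag{A.1}
$$

The Hessian of $\ell$ has operator norm at most $L$. Taylor's formula, the Cauchy–Schwarz inequality and (A.1) yield

$$
\mathrm E\ell(x)\le C\sqrt{\kappa(I_y+\kappa)}+L^2\kappa\le\eta I_y+C\kappa/\eta. \tag{A.2}
$$

Apply (F1) with $\lambda=\nu$, with $\rho$ the posterior given $y$, and with $\phi(\vartheta)=\log f_\vartheta(x)$. Taking expectations gives $\mathrm E\log f(x)\ge\mathrm E\log f_{\tilde\theta}(x)-I_y$. Hence

$$
I_x\le\mathrm E\ell(x)+I_y\le(1+\eta)I_y+C\kappa/\eta .
$$

Multiplication by $1-\eta$ proves the first inequality.

For the second, draw $\tilde\theta$ from the posterior given $x$ instead. Then $\mathrm E\ell(x)=0$, and (A.1) with $Q_\theta=P_\theta$ gives $c\,\mathrm E|\nabla\ell(x)|^2\le I_x$. As in (A.2), $\mathrm E\ell(y)\le\eta I_x+C\kappa/\eta$. By (F2) and then (F1),

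$$
I_y\le\mathrm E\log\frac{q_\theta(y)}{f(y)}=\kappa+\mathrm E\log\frac{f_\theta(y)}{f(y)}\le\kappa+\mathrm E\ell(y)+I_x .
$$

The second inequality follows. $\square$

### A.3 Proof of Lemma 2.2

We replace one row at a time, as is usual in the comparison of channels (Körner and Marton, 1977). Write $\tilde Y=Y[1-\eta]$ and

$$
Z_i=(W,\tilde Y_1,\dots,\tilde Y_{i-1},X_{i+1},\dots,X_n).
$$

Given $(\theta,Z_i)$, the row $X_i$ has law $P_\theta^{O_i}$, and $Y_i$ has law $\mathcal L(Y_i|\theta,\tilde Y_1,\dots,\tilde Y_{i-1})$. By convexity, the expected divergence of the latter from the former is at most

$$
\kappa_i=\mathrm EK\big(\mathcal L(Y_i|\theta,Y_1,\dots,Y_{i-1}),P_\theta^{O_i}\big).
$$

The chain rule gives $\sum_i\kappa_i=t$. Apply Lemma 2.1 conditionally on $Z_i$, with prior $\mathcal L(\theta|Z_i)$. We obtain

$$
I(\theta;Z_i,\tilde Y_i)-I(\theta;Z_i,X_i)=(1-\eta)I(\theta;Y_i|Z_i)-I(\theta;X_i|Z_i)\le C\kappa_i/\eta .
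$$

The sum over $i$ telescopes and gives the upper bound.

For the lower bound, replace $X$ by $\tilde X=X[(1-\eta)^2]$ in the definition of $Z_i$. The other inequality of Lemma 2.1 gives

$$
I(\theta;Z_i,\tilde Y_i)-I(\theta;Z_i,\tilde X_i)=(1-\eta)I(\theta;Y_i|Z_i)-(1-\eta)^2I(\theta;X_i|Z_i)\ge-C\kappa_i/\eta .
$$

Summing again completes the proof. $\square$

### A.4 Proof of Theorem 3.1

For (i), we may assume that $t<\infty$. Put $r=r(\nu,\mathcal O)$. Until $c_0$ is fixed at the end, the constants do not depend on it.

Introduce an MCAR sample $X$ of the same shape as $Y$, and the process $W_u=u\theta+G_u$, $0\le u\le s$, where $(G_u)$ is standard Brownian motion in $\mathcal H$. Given $\theta$, we take $X$, $W$ and the data to be independent.

*Step 1. The information in $W$ given $F$.* Put $\tilde X=X[(1-\eta)^2]$. Use the upper bound of Lemma 2.2 with $W$, and the lower bound with a constant in place of $W$. Subtraction gives

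$$
I(\theta;W|F)\le I(\theta;W|X)+I(\theta;X|\tilde X)+Ct/\eta. \tag{A.3}
$$

Apply (F2) conditionally on $X$, comparing with Brownian motion with drift $\mathrm E[\theta|X]$. This gives $I(\theta;W|X)\le sr/2$.

Let $b$ be the number of blanks in $\tilde X$, and put $\bar\theta=\mathrm E[\theta|\tilde X]\in\Omega$. By (F2) and Lemma A.1(i),

$$
I(\theta;X|\tilde X)\le C\,\mathrm E\big[b\,\|\theta-\bar\theta\|^2\big].
$$

If $b\le m$, the surviving appended rows are at least as numerous as the erased rows of $\mathcal O$, and can replace them. Thus, given any such positions of the blanks, the mean of $\|\theta-\bar\theta\|^2$ is at most $r$. Also $\mathrm Eb\le4\eta n$ and, for small $c_0$,

$$
\Pr(b>m)\le(4e\eta n/m)^m\le(4e\gamma^3)^m\le e^{-m}.
$$

Substituting in (A.3), we obtain

$$
I(\theta;W|F)\le sr/2+C\eta nr+Cnpe^{-m}+Ct/\eta. \tag{A.4}
$$

*Step 2. An accurate candidate.* Put

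$$
\Pi_F=\int\mathcal L(W|\vartheta)\,\nu_F(d\vartheta),\qquad J=\mathrm EK\big(\mathcal L(W|\theta),\Pi_F\big).
$$

By data processing and the chain rule, $\mathrm EK(\mathcal L(\theta|F),\nu_F)\le t$. Hence $\mathrm EK(\mathcal L(W|F),\Pi_F)\le t$, and (F2) gives $J\le I(\theta;W|F)+t$. Since $\eta n/s\le\gamma$, it follows from (A.4) that

$$
\frac{2J}{s}\le(1+C\gamma)r+\frac{Ct}{\gamma^5\varepsilon^2n}+\frac{Cpe^{-m}}{\gamma^2\varepsilon}. \tag{A.5}
$$

The density of $\Pi_F$ with respect to Wiener measure is $\int\exp(\langle W_s,\vartheta\rangle-s\|\vartheta\|^2/2)\,\nu_F(d\vartheta)$. By Itô's formula, its logarithm equals

$$
\int_0^s\langle g(u,W_u),dW_u\rangle-\frac12\int_0^s\|g(u,W_u)\|^2du .
$$

Subtract this from $\langle W_s,\theta\rangle-s\|\theta\|^2/2$ and take expectations. Since $g$ is bounded,

$$
J=\frac12\int_0^s\mathrm E\|g(u,W_u)-\theta\|^2du .
$$

This is the mismatched estimation identity of Verdú (2010). Let $U=g(u,W_u)$, with $u$ independent and uniform on $[0,s]$. The same construction applied to $\Pi_F$ produces $\lambda_F$. Therefore

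$$
\mathrm E\|U-\theta\|^2=2J/s,\qquad \mathrm EK\big(\mathcal L(U|\theta,F),\lambda_F\big)\le J. \tag{A.6}
$$

*Step 3. Exponential weighting.* Let $\hat\lambda(da)\propto e^{-\beta\|a-T\|^2}\lambda_F(da)$. Draw $\hat U$ from $\hat\lambda$, and put $\hat J=\mathrm EK(\hat\lambda,\lambda_F)$. By (F1), $\hat\lambda$ minimizes

$$
\rho\mapsto\beta\int\big\{\|a-\theta\|^2-2\langle a-\theta,T-\theta\rangle\big\}\rho(da)+K(\rho,\lambda_F).
$$

Compare it with $\rho=\mathcal L(U|\theta,F)$, noting that $U$ and $T$ are independent given $(\theta,F)$. This gives

$$
\begin{aligned}
\beta\,\mathrm E\|\hat U-\theta\|^2+\hat J\le{}&\beta\,\mathrm E\|U-\theta\|^2+J\\
&+2\beta\,\mathrm E\langle\hat U-\theta,T-\theta\rangle-2\beta\,\mathrm E\langle U-\theta,T-\theta\rangle .
\end{aligned} \tag{A.7}
$$

All terms are finite, because $U,\hat U\in\Omega$ and (F3) gives $\mathrm E\|T\|<\infty$.

By the chain rule, the law of the last $m$ rows given $(\theta,F)$ has expected divergence at most $t$ from their MCAR law. Under the MCAR law, Lemma A.1(iii) shows that, for small $c_0$ and each $a\in\Omega$,

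$$
\mathrm E\exp\big\{\pm2\beta\langle a-\theta,T-\theta\rangle-C\gamma\beta\|a-\theta\|^2\big\}\le1 .
$$

Apply (F1) given $(\theta,F)$. As reference measure, take the product of the MCAR law with $\lambda_F$ for $\hat U$, and with $\mathcal L(U|\theta,F)$ for $U$. We get

$$
\begin{aligned}
2\beta\,\mathrm E\langle\hat U-\theta,T-\theta\rangle&\le C\gamma\beta\,\mathrm E\|\hat U-\theta\|^2+\hat J+t,\\
-2\beta\,\mathrm E\langle U-\theta,T-\theta\rangle&\le C\gamma\beta\,\mathrm E\|U-\theta\|^2+t .
\end{aligned}
$$

Insert these bounds in (A.7). The term $\hat J$ cancels. Since $s=\gamma\beta$, (A.6) gives

$$
(1-C\gamma)\,\mathrm E\|\hat U-\theta\|^2\le(1+C\gamma)\frac{2J}{s}+\frac{2t}{\beta}.
$$

The estimator $\hat\theta_\nu$ is the mean of $\hat\lambda$, so its risk is at most $\mathrm E\|\hat U-\theta\|^2$. Combining this with (A.5) and taking $c_0$ sufficiently small proves (i).

For (ii), take finitely many pairs $(\theta_\alpha,Q_\alpha)$ with $\theta_\alpha\in\Theta$ and finite divergence, together with probability weights $w_\alpha$. They define a prior $\nu$ and, by mixing over equal values of $\theta_\alpha$, a family $Q_\theta$. We have $r(\nu,\mathcal O)\le R(\Theta,\mathcal O)$, and convexity gives $t\le\sum_\alpha w_\alpha K(Q_\alpha,P^{\mathcal O^+}_{\theta_\alpha})$. Since $\Delta$ is affine and increasing, (ii) follows from (i) and Lemma A.2. $\square$

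### A.5 Proof of Theorem 3.2

If $h<8$, the remainder exceeds the squared diameter of $\Omega$ when $C$ is large. We may thus assume that $h\ge8$. Put $m=\lfloor h/3\rfloor$, so that $m\ge2$ and $m\ge\varepsilon N/4$.

Rank the units by decreasing $D_i$, breaking ties by index. Divide them into consecutive groups of size $m$, and discard the remaining units. In group $l$, retain exactly the variables $j$ with $N_j\ge lm$. These variables are observed, since at least $N_j$ units have $D_i\ge j$. Within each group, list the units in their original order.

The resulting array has a nonrandom shape, and the choice of its entries is determined by the assignment of units to groups. There are at most $(N/m+1)^N\le(5/\varepsilon)^N$ assignments. By (2.1), its law has divergence at most $N\log(5/\varepsilon)$ from the MCAR law of that shape.

The first two groups are complete, because $N_p\ge3m$. Let $\mathcal O$ consist of the other groups, padded with empty rows to have $n=N$ rows. After reordering the groups, the array has shape $\mathcal O^+$. In the monotone design $\mathcal O$, variable $j$ appears

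$$
m\lfloor N_j/m\rfloor-2m\ge N_j-h
$$

times. Hence its Bayes and minimax risks are at most those of $\mathbf N-h$. Theorem 3.1, with $\varepsilon/4$ in place of $\varepsilon$, gives the remainder $C\varepsilon^{-7}\{\log(5/\varepsilon)+pe^{-\varepsilon N/4}\}$. Both assertions follow. $\square$

### A.6 Proof of Theorem 3.3

(i) Place the $2m$ selected units last, keeping the original order within both parts. Condition on the list of patterns being $\mathcal O$. This does not change the prior, since $w$ does not depend on $\theta$.

There are at most $2^{3n}$ choices of the selected units. Thus the conditional law of the rearranged data is at most $2^{3n}P_\theta^{\mathcal O^+}/w(\mathcal O)$. Its divergence, averaged over $w$, is at most $3n+n\log|\mathcal P|$. Apply Theorem 3.1(i) for each $\mathcal O$ and average. For priors on $\Theta$, we have $\sum_{\mathcal O}w(\mathcal O)r(\nu,\mathcal O)\le R(\Theta,w)$. Mixtures of permitted mechanisms are permitted, so Lemma A.2 proves (i).

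(ii) All constants in this part are absolute. Put $k=\lfloor\min(V/2,\varepsilon_0n)\rfloor$, where $\varepsilon_0$ is chosen below, and take $V_0$ so that $k\ge7$. Choose $2k$ variables $(\mathbf u,\mathbf v)$ on which $\mathcal P$ induces all patterns. Let $\mathbf v=B\mathbf u+\mathbf e$, where $\mathbf u$, $\mathbf e$ and all remaining variables are independent standard normal.

At least half of the $k\times k$ sign matrices have operator norm at most $C_1\sqrt k$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $k^2/4$ contains at most a fraction $e^{-k^2/8}$ of all sign matrices. Greedy selection therefore gives a set $\mathcal B$ of matrices with entries $\pm\delta/\sqrt k$ such that

$$
\log|\mathcal B|\ge k^2/16,\qquad\|B\|_{op}\le C_1\delta,\qquad \operatorname{tr}(B-\tilde B)(B-\tilde B)'\ge\delta^2k\quad(B\ne\tilde B).
$$

For small $\delta$, the corresponding parameters form a set $\Theta\subset\Omega$.

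Under $w$, the rows have independent patterns. The vector $\mathbf u$ is always observed, and each $v_j$ is observed independently with probability $1/4$. Extend each such pattern to a fixed member of $\mathcal P$.

Under MCAR, replace the missing $v_j$ by zero and estimate $B$ by $(4/n)\sum_i\mathbf v_i\mathbf u_i'$. Each entry is unbiased and has variance $O(1/n)$. Project onto $\{\|B\|_{op}\le C_1\delta\}$, where $B\mapsto\Sigma$ is Lipschitz in Frobenius norm. This gives

$$
R(\Theta,w)\le C_2k^2/n. \tag{A.8}
$$

We next define a nonignorable mechanism with the same $w$. Fix the $2m$ complete units in advance. In each other unit, put $b_j=(B\mathbf u)_j$. Let $\varphi$ and $\psi$ be the $N(0,1)$ and $N(0,1/2)$ densities. Reveal the $v_j$ independently, with probabilities

$$
\frac{\psi(v_j)}{4\varphi(v_j-b_j)}\quad\text{if }|b_j|\le1,\qquad\frac14\quad\text{if }|b_j|>1 .
$$

The first expression is at most $\sqrt2\,e^{b_j^2}/4<1$. Given $\mathbf u$, the observation indicators are independent with mean $1/4$, as required. A revealed value has law $N(0,1/2)$ if $|b_j|\le1$, and $N(b_j,1)$ otherwise.

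As reference law, take the same patterns, all revealed $v_j$ in these $n$ units independent $N(0,1/2)$, and all other observed values independent standard normal. For $|b|>1$, we have $K(N(b,1),N(0,1/2))\le2b^4$. Also $b_j\sim N(0,\delta^2)$, and each of the $2m$ complete rows has divergence $k\delta^2/2$. Thus the total divergence from the reference law is at most

$$
2nk\delta^4+mk\delta^2 .
$$

Take $\delta^2=24C_2k/n$. Since $k/n$ and $m/n$ are at most $\varepsilon_0$, a small $\varepsilon_0$ makes $\delta$ sufficiently small and the divergence at most $k^2/64$. By (F2) and Fano's inequality, every rule for identifying $B$ has average error probability at least $1/2$. Hence

$$
R_m^*(\Theta,w)\ge\delta^2k/8=3C_2k^2/n .
$$

Together with (A.8), this proves (ii).

(iii) Sauer's (1972) bound gives $\log|\mathcal P|\le V\log(ep/V)$, read as zero when $V=0$. So $V=o(p)$ is sufficient by (i). If $V/p$ stays bounded away from zero along a subsequence, (ii) contradicts the stated property for $\varepsilon<\varepsilon_0$. $\square$

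### A.7 Proof of Proposition 4.1

Put $\rho=L^2\sum_j2j/N_j$, which is of order $p^2/N$. Estimating each $\Sigma_{jk}$ by the mean of the available products gives the MCAR risk

$$
\sum_{j,k}\frac{\Sigma_{jj}\Sigma_{kk}+\Sigma_{jk}^2}{N_{\max(j,k)}}\le\rho+\frac{L^2p}{N_p}=(1+o(1))\rho .
$$

For the lower bound, fix $0<\xi<1/2$ and write $\Sigma=(L-\xi)I+B$, with $B$ symmetric and zero on the diagonal. Start with independent $N(0,c\xi^2/p)$ entries above the diagonal, where $c$ is so small that $\Pr(\|B\|_{op}\le\xi/2)\ge1/2$. Multiply their density by $(1-\|B\|_{op}/\xi)_+^2$ and normalize. The resulting prior is supported on $\Theta_L$.

The normalizing constant is at least $1/8$, and $\|B\|_{op}$ is 1-Lipschitz in each free entry. Hence the Fisher information of the prior for $B_{jk}$ is at most $Cp/\xi^2=o(N)$. For $j<k$, a row containing variable $k$ has Fisher information $\Lambda_{jj}\Lambda_{kk}+\Lambda_{jk}^2\le L^{-2}+C\xi$ for this entry, where $\Lambda$ is the precision matrix of its observed variables.

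The van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the prior information and the expected data information (Gill and Levit, 1995). Therefore

$$
\mathrm E(\hat\Sigma_{jk}-\Sigma_{jk})^2\ge\frac1{N_k(L^{-2}+C\xi)+o(N)} .
$$

Summing over off-diagonal entries and letting $\xi\to0$ proves that $R(\Theta_L,\mathbf N)\sim\rho$. Applied also to $\mathbf N-\lceil\varepsilon N\rceil$, this formula verifies the conditions of Corollary 3.1 when $p^2/N\to\infty$.

Finally, compare $\Sigma=I$ with $\Sigma=\operatorname{diag}(1,\dots,1,1+\pi)$. The densities $f_0,f_1$ of the last variable have total variation distance at most $\pi/2$, by Pinsker's inequality. Reveal the first $p-1$ variables in every unit. Under $f_i$, reveal the last with probability $\min(f_0,f_1)/f_i$. The observed data then have the same law in both cases.

If fewer than $N_p$ units are complete, reveal everything instead. By Markov's inequality, this correction has probability at most $1/2$. The two resulting mechanisms have profile $\mathbf N$, and their laws share mass at least $1/2$. Thus $R^*(\Theta_L,\mathbf N)\ge\pi^2/8$, while $\rho\to0$ if $p^2/N\to0$. $\square$

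### A.8 Proof of Proposition 4.2

Constants here may also depend on $A$. Group the units by pattern, retaining their original order within groups. By (2.1) and (F3), the resulting array can be coupled with an MCAR array so that their expected squared Euclidean distance is at most $2LN\log k$.

Let $Y_l$ and $X_l$ be the rectangular subarrays defining $S_l$ and $S_l^\circ$, centred at the true mean. Put $a_l=\|Y_l\|_{op}+\|X_l\|_{op}$. Then

$$
\operatorname{tr}(S_l-S_l^\circ)^2\le\frac{C}{N^2}\min\big\{a_l^2\operatorname{tr}(Y_l-X_l)'(Y_l-X_l),\ p\,a_l^4\big\}.
$$

The Gaussian operator norm bound and (2.1) give

$$
\Pr(a_l^2>uN)\le(k^N+1)e^{-cuN}\le e^{-cuN/2}
$$

for all $u\ge u_0$, where $u_0$ is a sufficiently large constant. On $\{a_l^2\le u_0N\}$, the first term of the minimum contributes at most $C$ to the expectation. On the complement, the second contributes at most $Cpe^{-cN}\le C$. Summing over $l$ completes the proof. $\square$

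## References

- Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association*, **52**, 200-203.
- Anderson, T. W. and Olkin, I. (1985). Maximum-likelihood estimation of the parameters of a multivariate normal distribution. *Linear Algebra and Its Applications*, **70**, 147-171.
- Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, **150**, 55-74.
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*, Springer, Berlin.
- Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. *Electronic Journal of Statistics*, **10**, 3752-3774.
- Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.
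- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, **68**, 7423-7426.
- Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, **176**, 737-755.
- Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, **39**, 42-47.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59-79.
- Hyodo, M., Shutoh, N., Seo, T. and Pavlenko, T. (2013). Estimation of the large covariance matrix with two-step monotone missing data. Technical Report 13-05, Hiroshima Statistical Research Group.
- Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, Amsterdam, 411-423.
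- Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis*, **88**, 365-411.
- Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, **20**, 1029-1058.
- Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.
- Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, **62**, 3992-4002.
- Rubin, D. B. (1976). Inference and missing data. *Biometrika*, **63**, 581-592.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proceedings of Machine Learning Research*, **51**, 1232-1240.
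- Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, **13**, 145-147.
- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. In *9th Innovations in Theoretical Computer Science Conference*, Article 45.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, **6**, 587-600.
- Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, **56**, 3712-3720.
- Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press, Cambridge.
- Villani, C. (2009). *Optimal Transport: Old and New*, Springer, Berlin.
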